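\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}

\title{Exact asymptotics of the $M^X/M/c$ queue\\ with an arbitrary batch distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Zhang characterized the Laplace transforms of the transition probabilities of the stopped $M^X/M/c$ queue by a linear system. We solve this system and invert the transforms asymptotically. For every number of servers, every load and every batch distribution, with no moment or tail condition, the transition probability between two fixed nonzero states is asymptotic to an explicit positive constant times one of three explicit functions of time. The same holds for the queue with resurrection when it is overloaded, or critically loaded with resurrection batches of finite mean. When the resurrection rates equal the arrival rates, we obtain first-order asymptotics at fixed states for the convergence to equilibrium, with or without catastrophes. In that case, for each batch distribution of finite mean, the exponential rate of the stable queue has at most one phase transition as the load varies.

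\medskip
\noindent AMS 2020 Subject Classification: Primary 60J35; Secondary 60J27, 60K25.
\end{abstract}

\section{Introduction}

Markovian queues with batch arrivals form a large class of nonreversible Markov chains whose transition functions can be computed, at least as Laplace transforms. We refer to Asmussen \cite{As} for the queueing background and to Anderson \cite{An} for continuous time Markov chains.

Chen and Renshaw \cite{CR} treated the single-server queue with arbitrary input at idle times and with catastrophes. Bulk service was studied by Chen \textit{et al} \cite{CPLZ} and by Chen, Wu and Zhang \cite{CWZ}. Li and Zhang \cite{LZ} passed to $c$ servers. Their basic result \cite[Theorems 2.1 and 2.2]{LZ} determines the resolvent of the stopped queue through $c$ linear equations, and their other results rest on it. Resolvent formulae for general skip-free chains have since been given by Loeffen, Patie and Wang \cite{LPW}.

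Less is known about the transition probabilities themselves. Decay parameters, which give their logarithmic asymptotics, were studied in \cite{CLHN,LC} and, for $c$ servers, in \cite{ZL}. Relaxation in the $M/M/c$ queue is classical. Van Doorn \cite{vD} found that its rate has a phase transition at a critical load; see also Gamarnik and Goldberg \cite{GG}. For random walks and L\'evy processes on a half-line, exact asymptotics have been proved under moment conditions or under conditions of Cram\'er or subexponential type; see Denisov and Shneer \cite{DS}, Essifi and Peign\'e \cite{EP} and Wu and Xu \cite{WX}.

The present paper replaces the linear system of \cite{LZ} by a closed formula. It then finds the exact asymptotics of the transition probabilities of the stopped queue under no hypothesis beyond those of \cite{LZ}. We use the same model, writing $a_n$ for the rate called $b_{n+1}$ there. Let $\mathbf E=\{0,1,2,\dots\}$.

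\begin{definition}
Let $c\ge1$ be an integer, $b_0>0$, $\beta\ge0$, and $a_n,h_n\ge0$ $(n\ge1)$ with $0<a:=\sum a_n<\infty$ and $h:=\sum h_n<\infty$. Put $d_i=\min(i,c)b_0$. Let $Q^*$, $Q_s$ and $Q_d$ be the conservative $q$-matrices on $\mathbf E$ whose only off-diagonal entries are
\[
q^*_{i,i-1}=d_i,\quad q^*_{i,i+n}=a_n;\qquad q^{(s)}_{0n}=h_n;\qquad q^{(d)}_{i0}=\beta\qquad(i,n\ge1).
\]
The stopped queue, the queue with resurrection, and the queue with resurrection and catastrophes have $q$-matrices $Q^*$, $\tilde Q=Q^*+Q_s$ and $Q=\tilde Q+Q_d$. Their transition functions are $p^*_{ij}(t)$, $\tilde p_{ij}(t)$ and $p_{ij}(t)$.
\end{definition}

The choice $h_n=a_n$, $\beta=0$ gives the ordinary $M^X/M/c$ queue. The load is $\rho=\sum na_n/(cb_0)\in(0,\infty]$. Let $Z_t$ be the random walk on $\mathbb Z$ that starts at $0$, jumps by $n$ at rate $a_n$ and jumps by $-1$ at rate $cb_0$. Let $\sigma$ minimize $E(s^{Z_1})$ over $s>0$. Our main result, Theorem \ref{main}, states that for fixed $i,j\ge1$ the probability $p^*_{ij}(t)$ is asymptotic to an explicit positive multiple of one of
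\[
e^{-\gamma t},\qquad \frac1t\sum_{n\ge1}n\sigma^{-n}P(Z_t=-n),\qquad \frac1tP(Z_t=-1).
\]
The first positive zero of one explicit function decides which case occurs and gives $\gamma$. By the same method, the ordinary queue with $\rho<1$ and equilibrium distribution $\tilde\pi$ satisfies
\[
\tilde p_{ij}(t)-\tilde\pi_j\sim\frac{\tilde\pi_j}{cb_0(1-\rho)}\cdot\frac{E(Z_t^+)}{t}
\]
whenever the batch size has no exponential moment, however irregular its tail. We make no claim for a stable queue whose resurrection rates differ from its arrival rates.

Tail conditions can be avoided because the first passage density of $Z$ is always convolution equivalent. The discrete form of this fact is known for simply generated trees; see Janson \cite{Ja} and Stufler \cite{St}. For $c=1$, Theorem \ref{main} amounts to the ratio limit theorem behind it. To treat $c$ servers we combine this fact with the Banach algebra method of Chover, Ney and Wainger \cite{CNW}. The borderline case and the convergence to equilibrium need further arguments.

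Section 2 contains the lemmas and the results on the stopped queue. Resurrection is added in Section 3, and catastrophes in Section 4. Asymptotic relations refer to $t\to\infty$ with the states fixed.

\section{The stopped $M^X/M/c$ queue}

Define
\[
A(s)=\sum_{n\ge1}a_ns^n,\qquad q=a+cb_0,\qquad \psi(s)=\frac{cb_0}{s}+A(s)-q .
\]
Then $E(s^{Z_t})=e^{t\psi(s)}$, and $s\psi(s)$ is the function $B_c(s)$ of \cite{LZ}. As a map from $(0,\infty)$ to $(-\infty,\infty]$, $\psi$ is lower semicontinuous, is strictly convex where finite, and tends to $\infty$ at both ends. So it has a unique minimum point $\sigma$. Put
\[
\kappa=-\psi(\sigma)\in[0,q),\qquad \Omega=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge-\kappa\}.
\]
Derivatives at $\sigma$ are taken from the left. Since $\psi'(\sigma)\le0$, we always have $A'(\sigma)<\infty$. Note that $\sigma<1$ if and only if $\rho>1$, while $\sigma>1$ if and only if $\rho<1$ and $A$ has radius of convergence greater than $1$.

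By the hitting time theorem \cite{Ta}, the time $T_n$ at which $Z$ first reaches $-n$ has the (possibly defective) density
\[
f_n(t)=\frac ntP(Z_t=-n).
\]
It is the $n$-fold convolution of $f:=f_1$, and $f$ is smooth and positive on $[0,\infty)$. We also put
\[
M(t)=\sum_{n\ge1}\sigma^{-n}f_n(t).
\]

We use two facts from Kingman \cite{Ki}; see also \cite[Chapter 5]{An}. For an irreducible transition function $P_{ij}(t)$, the limit $-\gamma=\lim t^{-1}\log P_{ij}(t)$ exists and does not depend on $i,j$. Moreover, $e^{\gamma t}P_{ij}(t)\xi_j/\xi_i$ is a substochastic transition function for some positive vector $\xi$, so $e^{\gamma t}P_{ij}(t)$ has a finite limit.

A \emph{skip-free matrix} will mean a bounded irreducible $q$-matrix $G$ on $\{o,o+1,\dots\}$, not necessarily conservative, with $G_{ij}=0$ for $j<i-1$. The first lemma is a continuous time ratio limit argument of a familiar kind; compare Kesten \cite{Ke}.

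\begin{lemma}\label{ratio}
\emph{(i)} Suppose that, for some $r$, $e^{rt}x(t)$ is an entire power series with nonnegative coefficients, and that $t^{-1}\log x(t)\to-\gamma$. Then $x'(t)/x(t)\to-\gamma$.

\emph{(ii)} Let $G$ be a skip-free matrix with transition function $P_{ij}(t)$. Let $\alpha_i\ge0$ be such that all $x_j(t)=\sum_i\alpha_iP_{ij}(t)$ are finite, and suppose that $t^{-1}\log x_o(t)\to-\gamma$. Then $x_j'/x_j\to-\gamma$ and $x_j/x_o\to m_j>0$, where $m$ is given by the recursion
\begin{equation}\label{m}
m_o=1,\qquad \sum_{k=o}^{j+1}m_kG_{kj}=-\gamma m_j\quad(j\ge o).
\end{equation}
\end{lemma}

\begin{proof}
(i) The functions $v\mapsto re^v+t^{-1}\log x(te^v)$ are convex and converge to $(r-\gamma)e^v$. Hence their derivatives at $0$, which equal $r+x'(t)/x(t)$, converge to $r-\gamma$.

(ii) Since $x_j(t+1)\ge x_k(t)P_{kj}(1)$, all the $x_j$ have the same exponential rate. Part (i) applies, because $G+rI\ge0$ for large $r$. The forward equations $x_j'=\sum_{k\le j+1}x_kG_{kj}$, in which $G_{j+1,j}>0$, give $x_j/x_o\to m_j$ by induction. The first inequality, with $k=o$, gives $m_j>0$.
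\end{proof}

\begin{lemma}\label{walk}
\emph{(i)} The integral $u(\lambda)=\int_0^\infty e^{-\lambda t}f(t)dt$ converges absolutely on $\Omega$, where $0<|u(\lambda)|\le\sigma$ and $\psi(u(\lambda))=\lambda$. It maps $[-\kappa,\infty)$ decreasingly onto $(0,\sigma]$.

\emph{(ii)} For each $n\in\mathbb Z$, $P(Z_t=n)/P(Z_t=0)\to\sigma^{-n}$.

\emph{(iii)} $f'/f\to-\kappa$ and $f_n/f\to n\sigma^{n-1}$.
\end{lemma}

\begin{proof}
(i) Let $-\kappa'=\lim t^{-1}\log P(Z_t=n)$. From $e^{-qt}\le P(Z_t=0)\le e^{t\psi(\sigma)}$ we get $\kappa\le\kappa'\le q$. For real $\lambda>-\kappa'$ the number $u=u(\lambda)$ is finite, and conditioning on the first jump gives
\begin{equation}\label{first}
(\lambda+q)u=cb_0+uA(u).
\end{equation}
Thus $\lambda=\psi(u)\ge-\kappa$, and so $\kappa'=\kappa$. On $(-\kappa,\infty)$ the function $u$ is continuous, tends to $0$ and never equals $\sigma$. It is therefore the inverse of $\psi$ restricted to $(0,\sigma)$. Monotone convergence gives $u(-\kappa)=\sigma$. By analyticity and continuity \eqref{first} holds on $\Omega$, and it excludes $u=0$.

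(ii) Let $P_\nu$ be the law of the walk when the downward rate $cb_0$ is replaced by $\nu>0$, and let $S_t$ be the sum of the upward jumps. Then
\[
J_n(\nu):=e^{\nu t}P_\nu(Z_t=n)=\sum_{k\ge0}\frac{(\nu t)^k}{k!}P(S_t=n+k),\qquad J_n'=tJ_{n+1}.
\]
The function $t^{-1}\log J_n$ is convex in $\log\nu$. By the proof of (i) it converges to $\Lambda(\nu)=\min_s(\nu/s+A(s)-a)$. The smooth function $\nu/\sigma+A(\sigma)-a$ touches $\Lambda$ from above at $\nu=cb_0$. By convexity, $\Lambda$ is differentiable there with derivative $1/\sigma$, and the derivatives converge. This says that $J_{n+1}/J_n\to1/\sigma$.

(iii) Apply Lemma \ref{ratio}(i) to $f$, and use (ii).
\end{proof}

Consider the functions on $\Omega$ of the form
\[
x(\lambda)=x(\infty)+\int_0^\infty e^{-\lambda t}k_x(t)dt,
\]
where the \emph{kernel} $k_x$ is continuous on $[0,\infty)$ and $\int_0^\infty e^{\kappa t}|k_x(t)|dt<\infty$. Let $\cA$ consist of those for which $\ell(x)=\lim k_x(t)/f(t)$ exists and is finite. Let $\cB$ consist of those for which $te^{\kappa t}k_x(t)\to0$.

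The formula $\hat P(Z_t=n)=e^{\kappa t}\sigma^nP(Z_t=n)$ defines a walk of the same kind, with downward rate $cb_0/\sigma$ and mean $t\sigma\psi'(\sigma)$. Under $\hat P$ the density of $T_n$ is
\begin{equation}\label{tilt}
e^{\kappa t}\sigma^{-n}f_n(t)=\frac nt\hat P(Z_t=-n)\le \frac{cb_0}\sigma .
\end{equation}
The downward jumps form an independent Poisson process, so $\sup_n\hat P(Z_t=n)\to0$. In particular $\cA\subset\cB$.

For $\cA$, the next lemma is a version of the theorem of \cite{CNW}. We include a proof.

\begin{lemma}\label{alg}
$\cA$ and $\cB$ are algebras, and $\ell(xy)=\ell(x)y(-\kappa)+x(-\kappa)\ell(y)$ on $\cA$. If $x$ lies in one of them and has no zero in $\Omega\cup\{\infty\}$, then $1/x$ lies in the same algebra.
\end{lemma}

\begin{proof}
Multiply $f$ and all kernels by $e^{\kappa t}$, keeping the notation. By Lemma \ref{walk}, $f(t-v)/f(t)\to1$ locally uniformly in $v$, and $f*f/f\to2\int f$. Hence
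\begin{equation}\label{middle}
\lim_{T\to\infty}\limsup_{t\to\infty}\frac1{f(t)}\int_T^{t-T}f(v)f(t-v)dv=0.
\end{equation}
Splitting a convolution at $T$ and $t-T$ proves the product rule in $\cA$. For products in $\cB$, use $t(k_x*k_y)=(tk_x)*k_y+k_x*(tk_y)$.

Let $x$ have no zero in $\Omega\cup\{\infty\}$. By the Paley--Wiener theorem \cite{PW}, $y=1/x$ is a constant plus the transform of an integrable kernel. That kernel is continuous, since $x(\infty)k_y+y(\infty)k_x+k_x*k_y=0$. The identity $y'=-y^2x'$ shows that $tk_y$ is the convolution of $tk_x$ with a finite measure. This settles the case of $\cB$.

Let $x\in\cA$. Approximate $y$ by a function $y_0$ with $y_0(\infty)=y(\infty)$ and with a compactly supported kernel, so closely that the kernel $k$ of $1-xy_0\in\cA$ has $\int|k|<1/2$. It suffices to show that $1/(xy_0)\in\cA$. Its kernel $w$ is continuous and integrable, and $w=k+k*w$. Let $|k|\le Cf$ and $w^*(t)=\sup_{v\le t}|w(v)|/f(v)$. By \eqref{middle}, for a large fixed $T$ and all large $t$,
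\begin{align*}
|w(t)|&\le Cf(t)+w^*(t)\int_0^{t-T}|k(v)|f(t-v)dv+C\int_0^T|w(v)|f(t-v)dv\\
&\le\big(C'+\tfrac34w^*(t)\big)f(t).
\end{align*}
Thus $w/f$ is bounded. Put $L=(\lim k/f)(1+\int w)/(1-\int k)$. The same splitting now gives $\limsup|w/f-L|\le\frac12\limsup|w/f-L|$, so $w/f\to L$.
\end{proof}

Call $R(\lambda,s)$ \emph{admissible} if it is a polynomial in $\lambda s$ whose coefficients are real power series in $s$ with radius of convergence greater than $\sigma$. Let $\cW$ be the algebra of real power series $\sum y_ns^n$ with $\sum n|y_n|\sigma^n<\infty$. Since $s\psi(s)\in\cW$, we have $R(\psi(s),s)\in\cW$ for admissible $R$. From now on $u$ stands for $u(\lambda)$.

\begin{lemma}\label{symbols}
\emph{(i)} If $R$ is admissible, then $R(\lambda,u)\in\cA$ and $\ell(R(\lambda,u))=\partial_sR(-\kappa,\sigma)$.

\emph{(ii)} If $y\in\cW$, then $y(u)$ and $(y(u)-y(\sigma))/(u-\sigma)$ belong to $\cB$.

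\emph{(iii)} Let $\psi'(\sigma)=0$. Then $t^{-1}\log M(t)\to-\kappa$ and $M(t-v)/M(t)\to e^{\kappa v}$. If $x\in\cB$ and $x(\infty)=0$, then $x/(\sigma-u)$ is the Laplace transform of a continuous function equal to $(x(-\kappa)/\sigma+o(1))M(t)$.
\end{lemma}

\begin{proof}
(i) The kernels of $u$ and $\lambda u$ are $f$ and $f'$. So both lie in $\cA$, with $\ell(u)=1$ and $\ell(\lambda u)=-\kappa$. For $r>\sigma$ we have $1/(1-u/r)\in\cA$, whence $f_n\le C_rr^nf$ for all $n$. Dominated convergence proves the assertion for power series in $s$, and the product rule gives the general case.

(ii) Both functions have the form $\sum c_nu^n$ with $\sum|c_n|\sigma^n<\infty$ and $nc_n\sigma^n\to0$; for the second, $c_n\sigma^n=\sum_{k>n}y_k\sigma^{k-1}$. By \eqref{tilt} the kernel is continuous, and its product with $te^{\kappa t}$ is $\sum nc_n\sigma^n\hat P(Z_t=-n)\to0$.

(iii) Under $\hat P$ the walk is centred, so $b(t)=\hat E(Z_t^-)=\hat E(Z_t^+)$ is nondecreasing, subadditive and unbounded. By \eqref{tilt}, $\hat M(t):=e^{\kappa t}M(t)=b(t)/t$. This gives the first two assertions, and also $\hat M(t-v)\le2\hat M(t)$ for $0\le v\le t/2$.

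For $v\le t$, Markov's inequality gives $\hat P(Z_v\le2b(t))\ge1/2$. By the strong Markov property, $\hat P(T_n\le t)\le2\hat P(Z_t\le2b(t)-n)$. Summing over $n\ge1$, we obtain
\[
\int_0^t\hat M(v)dv\le6b(t)=6t\hat M(t).
\]
Now $\sigma x/(\sigma-u)$ is the transform of $e^{-\kappa t}(k+k*\hat M)$, where $k=e^{\kappa t}k_x=o(1/t)=o(\hat M)$. By dominated convergence,
\[
\int_0^{t/2}k(v)\hat M(t-v)dv=(x(-\kappa)+o(1))\hat M(t).
\]
The integral over $[t/2,t]$ is $o(1/t)\int_0^t\hat M=o(\hat M(t))$.
\end{proof}

\begin{definition}\label{type}
Given $Y(\lambda,s)$, put $y(s)=Y(\psi(s),s)$, and suppose that $y\in\cW$ and $y(0)>0$. Let $\zeta$ be the smallest zero of $y$ in $(0,\sigma]$, or $\zeta=\sigma$ if there is none. Put $\gamma=-\psi(\zeta)$. The \emph{type} of $Y$, the \emph{scale} $\theta$ and the constants $C(R)$ are defined by
\[
\begin{array}{clcl}
\text{type}&\text{condition}&\theta(t)&C(R)\\[3pt]
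\mathrm{I}&y(\zeta)=0,\ \psi'(\zeta)<0\quad&e^{-\gamma t}&R(-\gamma,\zeta)\,\psi'(\zeta)/y'(\zeta)\\[3pt]
\mathrm{II}&y(\zeta)=0,\ \psi'(\zeta)=0&M(t)&-R(-\kappa,\sigma)/(\sigma y'(\sigma))\\[3pt]
\mathrm{III}&y(\zeta)\ne0&f(t)&\partial_s(R/Y)(-\kappa,\sigma).
\end{array}
\]
In types II and III we have $\zeta=\sigma$ and $\gamma=\kappa$.
\end{definition}

The following lemma carries out the inversion for all the models of this paper.

\begin{lemma}\label{inv}
Let $G$ be a skip-free matrix whose rows agree, for large $i$, with those of the generator of $Z$. Let $P_{ij}(t)$ and $\phi_{ij}(\lambda)$ be its transition function and resolvent. Suppose that $Y$ and $R_i$ are admissible, that $R_i=s^{i-o+1}$ for large $i$, and that
\begin{equation}\label{quot}
Y(\lambda,u)\,\phi_{io}(\lambda)=R_i(\lambda,u)\qquad(\lambda>0,\ i\ge o).
\end{equation}
Then $y(0)>0$, the constants $C(R_i)$ are finite and positive, and
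\[
P_{ij}(t)\sim C(R_i)\,m_j\,\theta(t),
\]
with $m$ as in \eqref{m}. Moreover:

\emph{(a)} Type \emph{III} occurs if and only if the $\phi_{ij}(-\kappa)$ are finite, and then $1/Y(\lambda,u)\in\cA$.

\emph{(b)} For $x\in\cA$, the function with transform $x\phi_{io}$ is $(D+o(1))\theta(t)$. Here $D=x(-\gamma)C(R_i)$ in types \emph{I} and \emph{II}, and $D=\ell(x\phi_{io})$ in type \emph{III}.

\emph{(c)} In types \emph{I} and \emph{II}, admissibility of $Y$ may be replaced by $y\in\cW$.
\end{lemma}

\begin{proof}
Fix a large $k$. As $\lambda\to\infty$, both $\phi_{ko}$ and $u^{k-o+1}$ are asymptotic to positive multiples of $\lambda^{-(k-o+1)}$. Hence $y(0)>0$, and $R_i(\lambda,u)\to0$ for every $i$.

The function $R_i(\lambda,u)/y(u)$ is analytic near each real $\lambda>-\gamma$. By Landau's theorem, the transform of a nonnegative function is singular at its abscissa of convergence. So the resolvent converges for $\operatorname{Re}\lambda>-\gamma$, and \eqref{quot} holds there. As $\lambda\downarrow-\gamma$, $\phi_{ko}(\lambda)$ stays bounded exactly in type III. With irreducibility this proves the equivalence in (a).

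We first prove (b), which for $x=1$ gives $P_{io}/\theta\to C(R_i)$.

\emph{Type I.} Here $\gamma$ is the decay parameter, so $e^{\gamma t}P_{io}(t)$ has a finite limit. This limit equals
\[
\lim_{\lambda\downarrow-\gamma}(\lambda+\gamma)\phi_{io}(\lambda)=\lim_{s\uparrow\zeta}R_i(\psi(s),s)\frac{\psi(s)-\psi(\zeta)}{y(s)-y(\zeta)}.
\]
Finiteness for $i=k$ forces $y'(\zeta)\ne0$, and the limit is $C(R_i)$. Since $\gamma\le\kappa$, (b) follows by dominated convergence.

\emph{Type II.} Let $F(\lambda)$ be the transform of the first passage time from $k-1$ to $k$. For $\operatorname{Re}\lambda>-\kappa$,
\[
1/\phi_{kk}(\lambda)=\lambda+q-cb_0F(\lambda)-A(u).
\]
This is positive for real $\lambda$, so $cb_0F(-\kappa)\le q-\kappa-A(\sigma)$. By the last exit decomposition at $k$, the ratio $\phi_{ko}/\phi_{kk}$ is the transform of a nonnegative function. For real $\lambda$ it is at most $e^\lambda/P_{ok}(1)$, because $P_{kk}(t+1)\ge P_{ko}(t)P_{ok}(1)$. Letting $\lambda\downarrow-\kappa$, we see that it is bounded on the half-plane. Therefore, for some $\varepsilon>0$,
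\[
|y(u)|\ge\varepsilon|u|^{k-o+1}\big[\,|\lambda+q|-(q-\kappa)+A(\sigma)-A(|u|)\,\big].
\]
By continuity this holds on all of $\Omega$. It shows that $y(u)\neq0$ for $\lambda\ne-\kappa$ and, since $A'(\sigma)>0$, that $y'(\sigma)\ne0$. So $w=y(u)/(\sigma-u)\in\cB$ has no zero in $\Omega\cup\{\infty\}$, and $w(-\kappa)=-y'(\sigma)$. Now apply Lemma \ref{symbols}(iii) to $xR_i(\lambda,u)/w\in\cB$.

\emph{Type III.} Now \eqref{quot} holds on $\Omega$, and the case $i=k$ shows that $Y(\lambda,u)$ has no zero there. Lemmas \ref{alg} and \ref{symbols}(i) give $1/Y(\lambda,u)\in\cA$, $\phi_{io}\in\cA$ and $\ell(\phi_{io})=C(R_i)$. This proves (b) and the rest of (a).

In each type, the formula for $C(s^{i-o+1})$ shows that it is nonzero, hence positive, for large $i$. We have $P_{lo}(t)\ge P_{li}(1)P_{io}(t-1)$ and $\theta(t-1)/\theta(t)\to e^{\gamma}$, so every $C(R_l)$ is positive. Lemma \ref{ratio}(ii) gives the result for all $j$. Finally, in types I and II we used only $y\in\cW$.
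\end{proof}

We now solve the linear system of \cite{LZ}. For $|s|<1$ define
\begin{align*}
W(\lambda,s)&=\exp\int_0^s\frac{\lambda+a-A(v)}{b_0(1-v)}dv=\sum_{k\ge0}w_k(\lambda)s^k,\\
V_i(\lambda,s)&=W(\lambda,s)\int_0^s\frac{v^i\,dv}{b_0(1-v)W(\lambda,v)}=\sum_{k\ge0}v_{ik}(\lambda)s^k\qquad(i\ge0).
\end{align*}
These solve
\[
b_0(1-s)\partial_sW=(\lambda+a-A)W,\qquad b_0(1-s)\partial_sV_i=(\lambda+a-A)V_i+s^i.
\]
Comparing coefficients shows that $w_k$ is a polynomial of degree at most $k$. Likewise $v_{ik}=0$ for $k\le i$, and otherwise $v_{ik}$ is a polynomial of degree at most $k-i-1$. Hence the polynomials
\begin{equation}\label{N}
N_i(\lambda,s)=s^i+b_0(1-s)\sum_{k=1}^{c-1}(c-k)v_{ik}(\lambda)s^{k-1}
\end{equation}
are admissible, and $N_i=s^i$ for $i\ge c-1$. Let $\phi^*_{ij}(\lambda)$ be the $Q^*$-resolvent, $\tau$ the extinction time, and $F_i(\lambda)=E_i(e^{-\lambda\tau};\tau<\infty)$.

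\begin{theorem}\label{closed}
For $i\ge1$ and $\lambda>0$,
\begin{equation}\label{F}
F_i(\lambda)=\lambda\phi^*_{i0}(\lambda)=b_0\phi^*_{i1}(\lambda)=\frac{N_i(\lambda,u)}{N_0(\lambda,u)},
\end{equation}
and for $0<|s|<1$,
\begin{equation}\label{gf}
(\lambda-\psi(s))\sum_{j\ge1}\phi^*_{ij}(\lambda)s^j=N_i(\lambda,s)-F_i(\lambda)N_0(\lambda,s).
\end{equation}
\end{theorem}

\begin{proof}
The time $\tau$ has distribution function $p^*_{i0}(t)$ and density $b_0p^*_{i1}(t)$. This gives the first two equalities. Let $L(s)=\sum_{j\ge1}\phi^*_{ij}s^j$. The forward equations give
\begin{equation}\label{fwd}
(\lambda+a-A(s))L(s)-s^i+F_i=(1-s)\sum_{j\ge1}d_j\phi^*_{ij}s^{j-1}.
\end{equation}
Modulo $s^c$ the last sum is $b_0L'(s)$. Since $L(0)=0$, it follows that $\phi^*_{ik}=F_iv_{0k}-v_{ik}$ for $1\le k\le c$. The same sum also equals
\[
cb_0L(s)/s-b_0\sum_{k=1}^{c-1}(c-k)\phi^*_{ik}s^{k-1}.
\]
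Substitution in \eqref{fwd} yields \eqref{gf}. At $s=u$ we get $F_iN_0(\lambda,u)=N_i(\lambda,u)$, and the case $i=c$ shows that $N_0(\lambda,u)\ne0$.
\end{proof}

We can now state the main result. It holds for all the parameters allowed in Definition 1.1, including $\rho=\infty$.

\begin{theorem}\label{main}
Let $\gamma$, $\theta$ and $C$ be given by Definition \ref{type} for $Y=b_0N_0$. Let $m_1=1$ and $\sum_{k=1}^{j+1}m_kq^*_{kj}=-\gamma m_j$ for $j\ge1$. Then, for all $i,j\ge1$, the numbers $C(N_i)$ and $m_j$ are finite and positive, and
\[
p^*_{ij}(t)\sim C(N_i)\,m_j\,\theta(t).
\]
\end{theorem}

\begin{proof}
The restriction of $Q^*$ to $\{1,2,\dots\}$ is a skip-free matrix whose rows $i>c$ are those of the walk. By \eqref{N} and \eqref{F}, Lemma \ref{inv} applies with $o=1$, $R_i=N_i$ and $Y=b_0N_0$.
\end{proof}

\begin{remark}
For $c=2$ we have $N_0=2-s$, and all three types occur. Type I holds for $\sigma>2$ and type III for $\sigma<2$. At $\sigma=2$ the type is II if $\psi'(2)=0$, and I otherwise.

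For any $c$, if $\psi'(\sigma)=0$ and $v=\sigma^2\psi''(\sigma)<\infty$, then \eqref{tilt} and the local and central limit theorems give
\[
f(t)\sim\sigma(2\pi v)^{-1/2}t^{-3/2}e^{-\kappa t},\qquad M(t)\sim(v/2\pi)^{1/2}t^{-1/2}e^{-\kappa t}.
\]
The theorem needs neither condition.
\end{remark}

\begin{corollary}
Let $i,j\ge1$.

\emph{(i)} If $\sigma\le1$, the stopped queue is of type \emph{III}. If $\rho<1$ and the batch size has no exponential moment, the density of $\tau$ satisfies
\[
b_0p^*_{i1}(t)\sim cb_0(1-\rho)\,E_i(\tau)\,P(Z_t=0)/t.
\]

\emph{(ii)} If $\sigma>1$, then $\gamma>0$ and $P_i(\tau>t)\sim b_0C(N_i)\theta(t)/\gamma$. Also $p^*_{ij}(t)/P_i(\tau>t)\to\gamma m_j/b_0$, and these limits form a probability distribution.
\end{corollary}

\begin{proof}
(i) For $\sigma\le1$ we have $\sum_jq^*_{ij}\sigma^j\le-\kappa\sigma^i$. So $F_i(-\kappa)\le\sigma^i$ by optional stopping, and Lemma \ref{inv}(a) applies. In the second assertion $\sigma=1$. Since $N_i(\lambda,1)=1$, differentiation of \eqref{F} at $0$ gives $E_i(\tau)=-b_0C(N_i)/\psi'(1)$. Now use $\psi'(1)=-cb_0(1-\rho)$ and Lemma \ref{walk}(ii).

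(ii) Here $u(0)=1$. Thus $y$ has no zero in $(0,1]$, so $\gamma>0$, and $F_i(0)=1$. Integrating the density, whose logarithmic derivative tends to $-\gamma$, gives both limits. By Fatou's lemma $m$ is summable. Summing the recursion for $m$ then gives $\gamma\sum m_j=b_0$.
\end{proof}

\section{The $M^X/M/c$ queue with resurrection}

In this section $h>0$ and $\beta=0$. Let $H(s)=\sum h_ns^n$, and let $\tilde r_{ij}(\lambda)$ be the $\tilde Q$-resolvent. We begin with arbitrary resurrection rates and put
\[
Y_h(\lambda,s)=s\Big[(\lambda+h)N_0(\lambda,s)-\sum_{k\ge1}h_kN_k(\lambda,s)\Big].
\]

\begin{theorem}\label{res}
Suppose that $\rho>1$, or that $\rho=1$ and $H'(1)<\infty$. Let $\tilde\gamma,\tilde\theta,\tilde C$ be given by Definition \ref{type} for $Y_h$, and $\tilde m$ by \eqref{m} for $\tilde Q$ and $\tilde\gamma$. Then
\[
\tilde p_{ij}(t)\sim\tilde C(sN_i)\,\tilde m_j\,\tilde\theta(t)\qquad(i,j\ge0).
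\]
For $\rho=1$ the type is \emph{II}, and this reads
\[
\tilde p_{ij}(t)\sim\frac{\tilde m_j}{D}\cdot\frac{E|Z_t|}{2t},\qquad D=\sum_{k\ge1}h_k\,\partial_s(N_k-N_0)(0,1).
\]
\end{theorem}

\begin{proof}
Decomposition at the visits to $0$ gives $\tilde r_{i0}=F_i/(\lambda+h-\sum h_kF_k)$, where $F_0=1$. By \eqref{F}, $Y_h(\lambda,u)\tilde r_{i0}=uN_i(\lambda,u)$. Note that $Y_h+sH(s)$ is an admissible polynomial.

If $\rho>1$, then $\sigma<1$. So $Y_h$ is admissible and Lemma \ref{inv} applies with $o=0$.

If $\rho=1$ and $H'(1)<\infty$, then $\sigma=1$, $\psi'(1)=0$ and $y\in\cW$. The function $y$ has no zero in $(0,1)=u((0,\infty))$, while $y(1)=0$ and $y'(1)=-D$. Apply Lemma \ref{inv}(c), noting that $M(t)=E|Z_t|/(2t)$.
\end{proof}

\emph{For the rest of this section let $h_n=a_n$ for all $n$.} Define the admissible polynomial
\[
K(\lambda,s)=b_0\sum_{k=0}^{c-1}(c-k)w_k(\lambda)s^k .
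\]
The series $L(s)=\sum_{j\ge0}\tilde r_{ij}s^j$ satisfies \eqref{fwd} with $\tilde r$ in place of $\phi^*$ and without the term $F_i$. As in Theorem \ref{closed}, we get $\tilde r_{ik}=\tilde r_{i0}w_k-v_{ik}$ for $k\le c$, and then
\begin{equation}\label{K}
(1-u)K(\lambda,u)\,\tilde r_{i0}(\lambda)=uN_i(\lambda,u)\qquad(\lambda>0).
\end{equation}

Run two copies of the queue from $i$ and $i+1$ under the usual monotone coupling. They differ by one until they merge, and merging occurs at rate $b_0$ while the lower copy is below $c$. Let $p^\sharp_{ij}(t)$ be the transition function of the skip-free matrix
\[
Q^\sharp=\tilde Q-b_0\operatorname{diag}(1_{\{k<c\}}),
\]
and let $\phi^\sharp_{ij}$ be its resolvent. Put $S_{ij}(t)=\sum_{l\le j}\tilde p_{il}(t)$ and $\bar a_n=\sum_{k\ge n}a_k$. The coupling and the backward equation give
\begin{equation}\label{couple}
S_{ij}-S_{i+1,j}=p^\sharp_{ij},\qquad z_j:=-S_{0j}'=\sum_{l\ge0}\bar a_{l+1}p^\sharp_{lj}.
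\end{equation}

From now on the type and $\zeta,\gamma,\theta,C$ refer to $Y=K$, and $m$ is given by \eqref{m} for $Q^\sharp$. Put
\[
R_i^\sharp=\frac{s(N_i-N_{i+1})}{1-s},\qquad C_i^\sharp=C(R_i^\sharp),\qquad g(t)=\sum_{n\ge1}\bar a_nf_n(t).
\]
For a positive sequence $\varphi$ with $\varphi_k=1$ for $k\ge c-1$, define
\begin{equation}\label{T}
(T\varphi)_k=k\varphi_{k-1}+[(c-k-1)\sigma-c]\varphi_k-\sum_{n\ge1}\omega_n\frac{\varphi_k-\varphi_{k+n}}n\qquad(0\le k<c),
\end{equation}
where $\omega_n=na_n\sigma^{n+1}/b_0$.

\begin{lemma}\label{sharp}
We have $p^\sharp_{ij}(t)\sim C_i^\sharp m_j\theta(t)$ with $C_i^\sharp>0$. If $T\varphi\le0$ and $T\varphi\ne0$ for some $\varphi$ as above, the type is \emph{III}. In particular the type is \emph{III} when $(c-1)\sigma\le c$.
\end{lemma}

\begin{proof}
By \eqref{N}, $R^\sharp_i$ is admissible and equals $s^{i+1}$ for $i\ge c-1$. By \eqref{K} and \eqref{couple}, $K(\lambda,u)\phi^\sharp_{i0}=R_i^\sharp(\lambda,u)$. So Lemma \ref{inv} applies.

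Let $\xi_k=\sigma^k\varphi_k$ and $\eta=-(Q^\sharp+\kappa I)\xi$. Direct calculation gives $\eta_k=-b_0\sigma^{k-1}(T\varphi)_k$ for $k<c$ and $\eta_k=0$ for $k\ge c$. The nonnegative matrix $J=(Q^\sharp+qI)/(q-\kappa)$ satisfies $\xi=J\xi+\eta/(q-\kappa)$. If $\eta\ge0$, iteration gives
\[
\sum_k\phi^\sharp_{ik}(-\kappa)\eta_k=\frac{1}{q-\kappa}\sum_{n\ge0}(J^n\eta)_i\le\xi_i.
\]
If also $\eta\neq0$, the type is III by irreducibility and Lemma \ref{inv}(a). For the last assertion take $\varphi\equiv1$, for which $(T\varphi)_k=(c-k-1)\sigma-(c-k)$.
\end{proof}

\begin{lemma}\label{z}
In all cases $z_j'/z_j\to-\gamma$. Furthermore:

\emph{(i)} If $\sigma\ne1$, then $\gamma>0$ and $z_j\sim\gamma C_0m_j\theta$, where $C_i:=C(sN_i/(1-s))$. We have $C_0>0$ and $C_i-C_{i+1}=C_i^\sharp>0$.

\emph{(ii)} If $\sigma=1$, then $g'/g\to0$ and $z_j\sim m_jg/K(0,1)$. Also $f=O(g)$, and $f=o(g)$ except when $\rho=1$ and $A''(1)<\infty$.
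\end{lemma}

\begin{proof}
By \eqref{couple} and Lemma \ref{ratio}(ii), it suffices to find the asymptotics of $z_j$ for $j=0$. By \eqref{first}, the transform $\hat g$ of $g$ satisfies
\begin{equation}\label{g}
x:=\frac{\lambda u}{1-u}=cb_0-\frac{u(a-A(u))}{1-u}=cb_0-\hat g(\lambda).
\end{equation}

(i) If $\sigma<1$, the type is III and $\gamma=\kappa>0$. Also $x\in\cA$, since $|u|\le\sigma<1$.

Let $\sigma>1$, so that $u(0)=1$. Because of the killing, the $\phi^\sharp_{i0}(0)$ are finite. Hence $\zeta>1$ and $\gamma>0$. The function $(1-u)/\lambda$ has kernel $\int_t^\infty f\sim f(t)/\kappa$, so it lies in $\cA$. It has no zero in $\Omega$, because $u=1$ only at $\lambda=0$. Therefore $w=(1-u)+(\kappa+1)(1-u)/\lambda$ is invertible in $\cA$, and again $x=(\lambda u+(\kappa+1)u)/w\in\cA$.

By \eqref{K}, $\tilde p'_{c0}$ has transform $\lambda\tilde r_{c0}=x\phi^\sharp_{c-1,0}$. We have $x(-\gamma)=-\gamma\zeta/(1-\zeta)$, and the product rule applied to $(1-u)x=\lambda u$ gives $\ell(x)=-\kappa/(1-\sigma)^2$. In all three types, Lemma \ref{inv}(b) now yields $\tilde p'_{c0}/\theta\to-\gamma C_c$. By linearity $C_i-C_{i+1}=C_i^\sharp$. Hence, by Lemma \ref{ratio}(ii),
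\[
\frac{z_0}{\theta}=-\frac{\tilde p'_{c0}+\sum_{l<c}(p^\sharp_{l0})'}{\theta}\to\gamma C_c+\gamma\sum_{l<c}C_l^\sharp=\gamma C_0.
\]
This limit is positive because $z_0\ge ap^\sharp_{00}$.

(ii) Here $\kappa=0$, $\rho\le1$ and the type is III. So $w:=N_0(\lambda,u)/K(\lambda,u)$ lies in $\cA$, and $w(0)=1/K(0,1)>0$. By \eqref{K} and \eqref{g}, the transform of $z_0$ is
\begin{equation}\label{z0}
1-\lambda\tilde r_{00}=1-cb_0w+\hat gw.
\end{equation}
Since $\sum\bar a_n=cb_0\rho<\infty$, the function $g$ is bounded and integrable. As $g\ge af$, Lemma \ref{ratio}(i) gives $g'/g\to0$.

Suppose that $\rho=1$ and $A''(1)<\infty$. The local limit theorem gives $f_n\le C'nf$ for $t\ge1$ and all $n$. So $\hat g\in\cA$ by dominated convergence. Since $\hat g(0)=cb_0$, the product rule applied to \eqref{z0} gives $z_0\sim w(0)g$.

In the other cases we claim that $g/f\to\infty$. If $A''(1)=\infty$, Fatou's lemma gives $\liminf g/f\ge\sum n\bar a_n=\infty$. If $\rho<1$, differentiate $E(s^{Z_t})=e^{t\psi(s)}$ along $|s|=1$ to obtain
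\[
\sum_{k\ge1}ka_kP(Z_t=l-k)=cb_0P(Z_t=l+1)+\frac ltP(Z_t=l).
\]
For fixed $l\ge0$, Lemma \ref{walk}(ii) then shows that
\[
\sum_{k>2l}ka_k\frac{P(Z_t=l-k)}{P(Z_t=-1)}\to cb_0-\sum_{k\le2l}ka_k\ge cb_0(1-\rho).
\]
On the other hand,
\[
\frac{g(t)}{f(t)}=\sum_{l\ge0}\sum_{k>l}(k-l)a_k\frac{P(Z_t=l-k)}{P(Z_t=-1)}.
\]
Each inner sum has lower limit at least $cb_0(1-\rho)/2$, and the claim follows.

By \eqref{g}, $(1-u)\hat g=cb_0(1-u)-\lambda u\in\cA$. Thus $g-f*g=O(f)=o(g)$. Together with $\int f=1$ and $g'/g\to0$, this gives
\[
\lim_{T\to\infty}\limsup_{t\to\infty}\frac1{g(t)}\int_T^tf(v)g(t-v)dv=0.
\]
Since $|k_w|\le C'f$, we get $k_w*g=(\int k_w+o(1))g$ and $k_w=o(g)$. Now \eqref{z0} gives $z_0\sim w(0)g$.
\end{proof}

For $\rho<1$ the queue has an equilibrium distribution $\tilde\pi$, by \cite[Theorem 3.2]{LZ}. We can now say how it is approached.

\begin{theorem}\label{erg}
Let $h_n=a_n$ for all $n$, and let $\rho<1$.

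\emph{(i)} If the batch size has an exponential moment, then $\gamma>0$ and
\[
\sum_{l\le j}\big(\tilde p_{il}(t)-\tilde\pi_l\big)=(C_i+o(1))\,m_j\,\theta(t).
\]
Here $C_0>0$ and $C_i$ is strictly decreasing in $i$, so it vanishes for at most one $i$.

\emph{(ii)} If the batch size has no exponential moment, then for all $i,j\ge0$,
\[
\tilde p_{ij}(t)-\tilde\pi_j\sim\frac{\tilde\pi_j}{cb_0(1-\rho)}\cdot\frac{E(Z_t^+)}t .
\]
\end{theorem}

\begin{proof}
By \eqref{couple},
\begin{equation}\label{diff}
\sum_{l\le j}\big(\tilde p_{il}(t)-\tilde\pi_l\big)=\int_t^\infty z_j(v)dv-\sum_{l<i}p^\sharp_{lj}(t).
\end{equation}
Part (i) follows from Lemmas \ref{sharp} and \ref{z}(i).

In (ii) we have $\sigma=1$, and $u/(1-u)$ is the transform of $M(t)=E(Z_t^-)/t$. So \eqref{g} gives $\int_0^tg=cb_0-M(t)$. Since $\int_0^\infty g=cb_0\rho$ and $E(Z_t)=-cb_0(1-\rho)t$, we obtain $\int_t^\infty g=E(Z_t^+)/t$. The last sum in \eqref{diff} is $O(g(t))=o(\int_t^\infty g)$. Hence \eqref{diff} is asymptotic to $m_jE(Z_t^+)/(tK(0,1))$.

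Letting $\lambda\downarrow0$ in \eqref{z0} gives $\tilde\pi_0=cb_0(1-\rho)/K(0,1)$. With $m_k=0$ for $k<0$, the recursion for $m$ reads
\[
d_{j+1}(m_{j+1}-m_j)=\sum_{n\ge1}a_n(m_j-m_{j-n}).
\]
The partial sums of $\tilde\pi$ satisfy it, because the equilibrium flows into and out of $\{0,\dots,j\}$ are equal. So $m_j=\sum_{l\le j}\tilde\pi_l/\tilde\pi_0$. Taking differences in $j$ proves (ii).
\end{proof}

\begin{remark}
For $c=1$ and $i=j=0$, part (ii) is an identity, which follows from the ballot theorem \cite{Ta}.
\end{remark}

The next theorem extends van Doorn's phase transition \cite{vD} to batch arrivals. Reversibility is lost here, and the proof rests on a convexity property instead. For $c=1$ the type is always III, by Lemma \ref{sharp}.

\begin{theorem}\label{phase}
Fix $c\ge2$, $b_0$, and a batch distribution $(p_n)$ with finite mean. Let $r$ be the radius of convergence of $\sum p_ns^n$, and let $h_n=a_n=ap_n$, so that $\rho$ is proportional to $a$. There is $\rho^*\in[0,(1-1/c)^2]$ with the following properties.

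\emph{(i)} For $\rho<\rho^*$ the type is \emph{I} and $\gamma<\kappa$.

\emph{(ii)} For $\rho>\rho^*$ the type is \emph{III} and $\gamma=\kappa$.

\emph{(iii)} $\rho^*>0$ if and only if $r>c/(c-1)$.
\end{theorem}

\begin{proof}
Suppose that $\gamma=\kappa$ for some value of $a$. We show that the type is III for every $a'>a$.

The ratio $\phi^\sharp_{k0}(\lambda)/\phi^\sharp_{00}(\lambda)$ is the transform of a first passage time, and it is at most $e^\lambda/p^\sharp_{0k}(1)$. So it increases to a finite positive limit $\xi_k$ as $\lambda\downarrow-\kappa$. By the backward equations, $(Q^\sharp\xi)_k\le-\kappa\xi_k$, with equality for $k\ge1$. Also $\xi_{k+1}=\sigma\xi_k$ for $k\ge c-1$. After rescaling, $\varphi_k=\sigma^{-k}\xi_k$ equals $1$ for $k\ge c-1$, and $T\varphi\le0$. The equality $(T\varphi)_{c-1}=0$ gives $\varphi_{c-2}=c/(c-1)$.

We claim that $\delta_k=\xi_{k-1}\xi_{k+1}/\xi_k^2\ge1$ for all $k\ge1$. This is clear for $k\ge c-1$. If the claim fails, the minimum $\delta=\delta_k<1$ is attained at some $k$ with $1\le k\le c-2$. For $l\le c-1$,
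\[
\frac{(Q^\sharp\xi)_l}{\xi_l}=b_0\,l\,\frac{\xi_{l-1}}{\xi_l}+\sum_{n\ge1}a_n\frac{\xi_{l+n}}{\xi_l}-a-(l+1)b_0 .
\]
Take second differences in $l$ at $k$. On the left the result is at most $0$. On the right, the linear terms contribute $0$. Each ratio $\xi_{l+n}/\xi_l$ contributes a nonnegative amount, by $\delta_{k+n}/\delta_k\ge1$ and the inequality of the arithmetic and geometric means. The first term contributes at least
\[
b_0\frac{\xi_{k-1}}{\xi_k}\Big[(k-1)\delta-2k+\frac{k+1}{\delta}\Big]>0 .
\]
This contradiction proves the claim. Thus $\varphi$ is log-convex, hence convex and nonincreasing, and $\varphi_0>\varphi_1$. In particular $(\varphi_k-\varphi_{k+n})/n$ is nonnegative and nonincreasing in $n$.

Let $\sigma',\omega'_n,T'$ correspond to $a'>a$. Raising $a$ adds an increasing function to $\psi$, so $\sigma'\le\sigma$. If $\sigma'=\sigma$, then $\omega'_n=(a'/a)\omega_n$. So $T'\varphi\le T\varphi$, with strict inequality at $k=0$.

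If $\sigma'<\sigma$, then $\sigma'$ is an interior minimum point, and so $\sum\omega'_n=c\ge\sum\omega_n$. The ratio $\omega_n'/\omega_n$ decreases in $n$ on the support of $(p_n)$. Hence every partial sum of $\omega'$ is at least the corresponding partial sum of $\omega$. Summation by parts in \eqref{T} again gives $T'\varphi\le T\varphi$. The inequality is strict at $k=0$, since $(c-1)\sigma'<(c-1)\sigma$. In both cases Lemma \ref{sharp} shows that the type at $a'$ is III.

Let $\rho^*$ be the infimum of the loads at which $\gamma=\kappa$. Then (i) and (ii) hold. For $\rho\le1$ we have $cb_0\ge\sigma^2A'(\sigma)\ge\sigma^2cb_0\rho$, so $\sigma\le\rho^{-1/2}$. Lemma \ref{sharp} therefore gives $\rho^*\le(1-1/c)^2$. Since $\sigma\le r$, it also gives $\rho^*=0$ when $r\le c/(c-1)$.

Finally, let $c/(c-1)<s<r$. As $a\downarrow0$, we have $\kappa\ge-\psi(s)\to cb_0(1-1/s)>b_0$. But $\gamma\le a+b_0$, because $p^\sharp_{00}(t)\ge e^{-(a+b_0)t}$. So $\gamma<\kappa$ for small $a$, and $\rho^*>0$.
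\end{proof}

\begin{remark}
For the $M/M/2$ queue, $K(\psi(s),s)=b_0(4-2s)+as^2$ and $a\sigma^2=2b_0$. The transition occurs at $\sigma=3$, which gives the known value $\rho^*=1/9$.
\end{remark}

\section{The $M^X/M/c$ queue with resurrection and catastrophes}

Let $h>0$ and $\beta>0$. Conditioning on the last catastrophe gives the well-known relation (see \cite[Lemma 4.2]{LZ})
\begin{equation}\label{cat}
p_{ij}(t)=e^{-\beta t}\tilde p_{ij}(t)+\beta\int_0^te^{-\beta v}\tilde p_{0j}(v)dv.
\end{equation}
Thus an equilibrium distribution $\pi$ exists at every load, and $|p_{ij}(t)-\pi_j|\le e^{-\beta t}$. The results of Section 3, whose notation we keep, replace this bound by asymptotic formulae.

\begin{theorem}
Let $h_n=a_n$ for all $n$, and let the load and the batch distribution be arbitrary. Put $\Delta_{ij}(t)=\sum_{l\le j}(p_{il}(t)-\pi_l)$.

\emph{(i)} If $\sigma\ne1$, then
\[
\Delta_{ij}(t)=\Big(C_i-\frac{\beta C_0}{\beta+\gamma}+o(1)\Big)m_j\,e^{-\beta t}\theta(t).
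\]
The constant is positive for $i=0$ and vanishes for at most one $i$.

\emph{(ii)} If $\sigma=1$, then
\[
\Delta_{ij}(t)=m_j\,e^{-\beta t}\Big(\frac{g(t)}{\beta K(0,1)}-f(t)\sum_{l<i}C_l^\sharp+o(g(t))\Big).
\]
The middle term is $o(g(t))$, except possibly when $\rho=1$ and $A''(1)<\infty$.
\end{theorem}

\begin{proof}
By \eqref{cat}, \eqref{couple} and an integration by parts,
\[
\Delta_{ij}(t)=\int_t^\infty e^{-\beta v}z_j(v)dv-e^{-\beta t}\sum_{l<i}p^\sharp_{lj}(t).
\]
Since $z_j'/z_j\to-\gamma$, the integral is asymptotic to $e^{-\beta t}z_j(t)/(\beta+\gamma)$. Both parts now follow from Lemmas \ref{sharp} and \ref{z}.
\end{proof}

When the queue is overloaded, so that its equilibrium is due to the catastrophes alone, the resurrection rates may be arbitrary.

\begin{theorem}
Let $\rho>1$, and let $(h_n)$ be arbitrary with $h>0$. In the notation of Theorem \ref{res},
\[
p_{ij}(t)-\pi_j=\Big(\tilde C(sN_i)-\frac{\beta\,\tilde C(sN_0)}{\beta+\tilde\gamma}+o(1)\Big)\tilde m_j\,e^{-\beta t}\tilde\theta(t).
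\]
\end{theorem}

\begin{proof}
By \eqref{cat}, the left side equals $e^{-\beta t}\tilde p_{ij}(t)-\beta\int_t^\infty e^{-\beta v}\tilde p_{0j}(v)dv$. By Lemma \ref{ratio}(ii), the integral is asymptotic to $e^{-\beta t}\tilde p_{0j}(t)/(\beta+\tilde\gamma)$. Apply Theorem \ref{res}.
\end{proof}

\end{document}
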